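# A ONE-IDENTITY PROOF OF STABILITY FOR THE APPROXIMATE AUGMENTED LAGRANGIAN DIFFERENTIAL SYSTEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Jin and Huang on the local asymptotic stability of the first-order differential system for the approximate augmented Lagrangian. The assumptions are theirs: twice continuously differentiable data, the Jacobian uniqueness conditions, a large fixed penalty parameter and a small smoothing parameter $\varepsilon$. One sum-of-squares identity shows that a small Euler step is a contraction in an explicit norm. This gives the equilibrium, its exponential stability and the convergence of the Euler scheme together, with no eigenvalue analysis. When $\varepsilon>0$ and inequality constraints are present, the KKT pair is not itself an equilibrium. The theorem then holds at the unique nearby equilibrium, which lies within $O(\varepsilon^4)$ of the KKT pair.

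## 1. Introduction

We study the nonlinear program
$$
\min f(x)\quad\text{s.t.}\quad g_i(x)=0\ \ (1\le i\le q),\qquad g_i(x)\le 0\ \ (q<i\le p),\tag{1}
$$
where $f,g_i:\mathbb R^n\to\mathbb R$ are of class $C^2$. The augmented Lagrangian of Hestenes, Powell and Rockafellar (see [2]) may fail to be $C^2$ when (1) has inequality constraints. Huang, Teo and Yang [9] introduced a smoothed version. With $z=(x,\lambda)$, $\tau\ge1$ and $\varepsilon\ge0$, it can be written as
$$
L_\varepsilon(z)=f(x)+\sum_{i\le q}\Big(\lambda_ig_i(x)+\frac\tau2g_i(x)^2\Big)+\frac1\tau\sum_{i>q}\Big(\varphi_\varepsilon(s_i)-\frac{\lambda_i^2}{2}\Big),\tag{2}
$$
where
$$
s_i=\lambda_i+\tau g_i(x),\qquad \varphi_\varepsilon(s)=\tfrac18\big(s+\sqrt{s^2+\varepsilon^2}\big)^2 .
$$
The case $\varepsilon=0$ is the usual augmented Lagrangian. In the tradition of Arrow and Hurwicz [1], Jin and Huang [10] considered the system
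$$
\frac{dz}{dt}=-\Lambda_\varepsilon(z),\qquad \Lambda_\varepsilon=(\nabla_xL_\varepsilon,\,-\nabla_\lambda L_\varepsilon).\tag{3}
$$
Their main result [10, Theorem 2.3] says that (3) is asymptotically stable at a KKT pair $z^*$ satisfying the Jacobian uniqueness conditions, for large $\tau$ and small $\varepsilon$.

This statement needs one correction. If $\varepsilon>0$ and $p>q$, then $\Lambda_\varepsilon(z^*)\ne0$ (Remark 2.4), so stability has to refer to a nearby equilibrium whose existence must be proved. We prove the theorem in that form, with no added hypothesis. Whenever $z^*$ is an equilibrium, our theorem gives the original statement literally.

The shortest earlier argument known to us is the spectral one, given for equality constraints by Bertsekas [2, Section 4.4] and followed in [10]. It locates the eigenvalues of the Jacobian by means of complex eigenvectors. It then invokes Lyapunov's linearization theorem for the flow and a spectral radius criterion for the Euler scheme. To cover $\varepsilon>0$ correctly, it also needs the implicit function theorem and continuity of the spectrum. A second approach uses LaSalle's invariance principle [5].

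The work closest to ours proves contraction of primal-dual flows in weighted Euclidean norms [12, 13, 6, 4]. For strongly convex problems with affine constraints, these papers obtain global rates by tuning a weight matrix with off-diagonal blocks and estimating the resulting cross terms. Paper [4] also proves local exponential stability for nonlinear equality constraints.

In this paper we take the weight
$$
P=I+\delta\,\nabla^2L_0(z^*),
$$
where the Hessian is in both $x$ and $\lambda$ and $\delta>0$ is small. With this choice no cross term has to be estimated: the relevant quadratic form is exactly a sum of three nonnegative terms, given in (6). That identity and Banach's fixed point theorem replace all the tools of the spectral proof listed above. The stability proof also never computes a derivative of $\varphi_\varepsilon$ for $\varepsilon>0$.

The ingredients have precedents. Correcting a Lyapunov function by a multiple of the saddle function goes back to Brayton and Moser [3], and appears in the merit function $\frac12|\nabla L|^2-\gamma L$ in Luenberger's textbook [11, Chapter 15]. Our $\frac12w^\top Pw$ is the quadratic part of $\frac12|z-z^*|^2+\delta(L_0(z)-L_0(z^*))$, and functions of this shape are used in [14] for a different iteration. The passage from strong monotonicity to a contraction is Zarantonello's [15]. Our contribution is the choice of $P$ for (3), the identity (6), and the resulting proof.

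Section 2.1 establishes the identity, Section 2.2 proves the main theorem, and Section 2.3 treats the Euler scheme. Section 3 derives the results for the Newton-type system, where quadratic convergence requires locally Lipschitz Hessians. Section 4 gives an example. The main proof uses only Sections 2.1 and 2.2.

## 2. The first-order differential system

Let $L(x,\lambda)=f(x)+\sum_i\lambda_ig_i(x)$, and let $z^*=(x^*,\lambda^*)$ be a KKT pair. Thus $x^*$ is feasible, $\nabla_xL(z^*)=0$, and $\lambda_i^*\ge0$, $\lambda_i^*g_i(x^*)=0$ for $i>q$. Put
$$
J=\{i: g_i(x^*)=0\},\qquad N=\{i:g_i(x^*)<0\},\qquad H=\nabla^2_{xx}L(z^*),
$$
and let $B$ be the matrix with rows $\nabla g_i(x^*)^\top$, $i\in J$. The Jacobian uniqueness conditions are:

- **(A1)** $\lambda_i^*>0$ for all $i\in J$ with $i>q$.
- **(A2)** The rows of $B$ are linearly independent.
- **(A3)** $u^\top Hu>0$ whenever $Bu=0$ and $u\neq0$.

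We write $|\cdot|$ for the Euclidean norm, $D\Lambda_\varepsilon$ for the Jacobian in $z$, and $A\succ0$ when $A$ is positive definite.

### 2.1. Properties of the approximate augmented Lagrangian

The penalty threshold comes from the classical lemma of Finsler and Debreu [8, 7].

**Lemma 2.1.** *Under (A3), there is $\hat\tau$ such that $H+\hat\tau B^\top B\succ0$.*

*Proof.* Otherwise there are unit vectors $u_k$ with $u_k^\top Hu_k+k|Bu_k|^2\le0$ for $k=1,2,\dots$. A cluster point $u$ is a unit vector with $Bu=0$ and $u^\top Hu\le0$, contrary to (A3). ∎

From now on $\hat\tau$ is any number with this property, as is the threshold in [10].

**Theorem 2.2.** *Let $f,g_i\in C^2$, let the KKT pair $z^*$ satisfy (A1)–(A3), and fix $\tau\ge\max\{\hat\tau,1\}$. There are an inner product $\langle\cdot,\cdot\rangle_P$ with norm $\|\cdot\|$, a ball $U=\{z:\|z-z^*\|\le r\}$ with $r>0$, and constants $M\ge c>0$ and $\varepsilon_0>0$ with the following property. For all $0\le\varepsilon\le\varepsilon_0$ and $z,z'\in U$,*
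$$
\begin{aligned}
\langle z-z',\Lambda_\varepsilon(z)-\Lambda_\varepsilon(z')\rangle_P&\ge c\|z-z'\|^2,\\
\|\Lambda_\varepsilon(z)-\Lambda_\varepsilon(z')\|&\le M\|z-z'\|,\\
\|\Lambda_\varepsilon(z^*)\|&\le cr/2 .
\end{aligned}\tag{4}
$$

*Proof.* Let $i>q$. At $z^*$ we have $s_i>0$ if $i\in J$, by (A1), and $s_i<0$ if $i\in N$. The square roots in (2) therefore stay away from zero, and $L_\varepsilon(z)$ is $C^2$ jointly in $(z,\varepsilon)$ near $(z^*,0)$. These signs also show that, near $z^*$,
$$
L_0(z)=f(x)+\sum_{i\in J}\Big(\lambda_ig_i(x)+\frac\tau2g_i(x)^2\Big)-\frac1{2\tau}\sum_{i\in N}\lambda_i^2 .
$$
Hence $\Lambda_0(z^*)=0$. Put $S=\nabla^2L_0(z^*)$ and $Q=D\Lambda_0(z^*)$. For $w=(u,v)\in\mathbb R^n\times\mathbb R^p$, with $v=(v_J,v_N)$, we have $Sw=(a,b)$ and $Qw=(a,-b)$, where
$$
a=(H+\tau B^\top B)u+B^\top v_J,\qquad b=(Bu,\,-v_N/\tau).
$$
Consequently
$$
w^\top Qw=u^\top Hu+\tau|b|^2,\qquad (Sw)^\top Qw=|a|^2-|b|^2 .\tag{5}
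$$

Choose $\delta\in(0,\tau)$ so small that $P=I+\delta S\succ0$ and $H+(\tau-\delta)B^\top B\succ0$. Define $\langle w,w'\rangle_P=w^\top Pw'$. Adding $\delta$ times the second equation in (5) to the first gives
$$
\boxed{\ \langle w,Qw\rangle_P=u^\top\big(H+(\tau-\delta)B^\top B\big)u+\frac{\tau-\delta}{\tau^2}\,|v_N|^2+\delta\,|a|^2 .\ }\tag{6}
$$
All three terms are nonnegative. If they all vanish, then $u=0$, $v_N=0$ and $B^\top v_J=a=0$, so $w=0$ by (A2). Thus $\langle w,Qw\rangle_P\ge2c\|w\|^2$ for some $c>0$.

By joint continuity, we can choose $r$ and $\varepsilon_0$ so that $\|D\Lambda_\varepsilon(z)-Q\|\le c$ in operator norm for $z\in U$ and $0\le\varepsilon\le\varepsilon_0$. With $M=\|Q\|+c$, this gives
$$
\langle w,D\Lambda_\varepsilon(z)w\rangle_P\ge c\|w\|^2,\qquad \|D\Lambda_\varepsilon(z)\|\le M.\tag{7}
$$
Integration along the segment from $z'$ to $z$ yields the first two inequalities in (4). The third holds after decreasing $\varepsilon_0$, because $\Lambda_\varepsilon(z^*)\to\Lambda_0(z^*)=0$. ∎

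As in [10], $\tau$ is fixed before $\varepsilon$ is taken small. The norm, the ball and the constants may depend on $\tau$, but not on $\varepsilon$.

### 2.2. Asymptotic stability

**Theorem 2.3 (main theorem).** *Let $f,g_i\in C^2$, let the KKT pair $z^*$ satisfy (A1)–(A3), and fix $\tau\ge\max\{\hat\tau,1\}$. Take $U,c,\varepsilon_0$ from Theorem 2.2. For every $0\le\varepsilon\le\varepsilon_0$, system (3) has exactly one equilibrium $z_\varepsilon$ in $U$, and*
$$
\|z_\varepsilon-z^*\|\le\|\Lambda_\varepsilon(z^*)\|/c\le r/2.\tag{8}
$$
*Every solution starting in $U$ remains in $U$ and satisfies*
$$
\|z(t)-z_\varepsilon\|\le e^{-ct}\|z(0)-z_\varepsilon\|,\qquad t\ge0.\tag{9}
$$
*In particular, $z_\varepsilon$ is asymptotically stable and tends to $z^*$ as $\varepsilon\to0$. It equals $z^*$ if $\varepsilon=0$ or $p=q$.*

*Proof.* For $0<h\le c/M^2$, let $T_h(z)=z-h\Lambda_\varepsilon(z)$. Expanding the square and using (4), we obtain for $z,z'\in U$
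$$
\|T_h(z)-T_h(z')\|^2\le(1-2ch+M^2h^2)\|z-z'\|^2\le\Big(1-\frac{ch}2\Big)^2\|z-z'\|^2 .\tag{10}
$$
Taking $z'=z^*$ gives
$$
\|T_h(z)-z^*\|\le(1-ch/2)\,r+h\|\Lambda_\varepsilon(z^*)\|\le r .
$$
So $T_h$ is a contraction of $U$ into itself. By Banach's theorem it has a unique fixed point $z_\varepsilon$, which is the unique zero of $\Lambda_\varepsilon$ in $U$. Applying (4) to $z^*$ and $z_\varepsilon$ gives (8).

On the boundary of $U$, (4) gives $\langle z-z^*,\Lambda_\varepsilon(z)\rangle_P\ge cr^2-cr^2/2>0$. Solutions therefore cannot leave the compact set $U$, and they exist for all $t\ge0$. Along them,
$$
\frac d{dt}\|z-z_\varepsilon\|^2=-2\langle z-z_\varepsilon,\Lambda_\varepsilon(z)-\Lambda_\varepsilon(z_\varepsilon)\rangle_P\le-2c\|z-z_\varepsilon\|^2,
$$
which proves (9). The last assertions follow from (8), since $\Lambda_\varepsilon(z^*)\to\Lambda_0(z^*)=0$ and $L_\varepsilon=L_0$ when $p=q$. ∎

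**Remark 2.4.** The shift from $z^*$ to $z_\varepsilon$ cannot be avoided. For $\varepsilon>0$ and $\rho=\sqrt{s^2+\varepsilon^2}$,
$$
\varphi_\varepsilon'(s)=\frac{(\rho+s)^2}{4\rho}=\max\{s,0\}+e_\varepsilon(s),\qquad e_\varepsilon(s)=\frac{\varepsilon^4}{4\rho(\rho+|s|)^2}>0 .
$$
For $i>q$, the value $s_i^*$ of $s_i$ at $z^*$ is nonzero, and $\max\{s_i^*,0\}=\lambda_i^*$. Hence
$$
\nabla_xL_\varepsilon(z^*)=\sum_{i>q}e_\varepsilon(s_i^*)\nabla g_i(x^*),\qquad 
\frac{\partial L_\varepsilon}{\partial\lambda_i}(z^*)=\frac{e_\varepsilon(s_i^*)}{\tau}>0\quad(i>q),
$$
and the other $\lambda$-derivatives vanish. So $z^*$ is an equilibrium exactly when $\varepsilon=0$ or $p=q$. For fixed $\tau$, (8) gives $\|z_\varepsilon-z^*\|=O(\varepsilon^4)$.

### 2.3. The Euler scheme

The Euler discretization of (3) is
$$
z^{k+1}=z^k-h_k\Lambda_\varepsilon(z^k).\tag{11}
$$
Its convergence, the subject of [10, Theorem 2.4], is contained in the preceding proof.

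**Theorem 2.5.** *Under the assumptions of Theorem 2.3, let $0\le\varepsilon\le\varepsilon_0$, $z^0\in U$ and $0<h_k\le c/M^2$. Then the iterates (11) stay in $U$, and*
$$
\|z^k-z_\varepsilon\|\le\|z^0-z_\varepsilon\|\prod_{j<k}\Big(1-\frac{ch_j}2\Big).
$$
*They converge to $z_\varepsilon$ if $\sum_kh_k=\infty$, and they do so linearly for a constant stepsize.*

*Proof.* Each $T_{h_k}$ maps $U$ into $U$, fixes $z_\varepsilon$ and satisfies (10). ∎

## 3. The second-order differential system

Keep the assumptions of Theorem 2.3 and fix $0\le\varepsilon\le\varepsilon_0$. Let $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_{n+p})$ with all $\gamma_i>0$. The Newton-type system of [10] is
$$
D\Lambda_\varepsilon(z)\frac{dz}{dt}=-\Gamma\Lambda_\varepsilon(z).\tag{12}
$$
By (4) and equivalence of norms, there is $C\ge1$ such that
$$
C^{-1}|z-z_\varepsilon|\le|\Lambda_\varepsilon(z)|\le C|z-z_\varepsilon|,\qquad z\in U.\tag{13}
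$$

**Theorem 3.1.** *Under these assumptions, $D\Lambda_\varepsilon$ is nonsingular on $U$, and (12) is asymptotically stable at $z_\varepsilon$.*

*Proof.* By (7), $\|D\Lambda_\varepsilon(z)^{-1}\|\le1/c$ on $U$. Thus (12) has a continuous vector field there, and local solutions exist. While a solution lies in $U$,
$$
\Lambda_\varepsilon(z(t))=e^{-\Gamma t}\Lambda_\varepsilon(z(0)).
$$
This determines the solution, because $\Lambda_\varepsilon$ is injective on $U$ by (4). With $\gamma=\min_i\gamma_i$, (13) gives $|z(t)-z_\varepsilon|\le C^2e^{-\gamma t}|z(0)-z_\varepsilon|$. Since $z_\varepsilon$ is interior to $U$, solutions starting near it never leave $U$, and the bound holds for all $t\ge0$. ∎

### 3.1. The Euler scheme for (12)

**Theorem 3.2.** *Under the same assumptions, fix $0<h<2/\max_i\gamma_i$. The iteration*
$$
z^{k+1}=z^k-h\,D\Lambda_\varepsilon(z^k)^{-1}\Gamma\Lambda_\varepsilon(z^k)
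$$
*converges locally to $z_\varepsilon$, at least R-linearly. For $h=1$ and $\Gamma=I$ the convergence is superlinear. It is then quadratic if the Hessians of $f$ and the $g_i$ are also locally Lipschitz.*

*Proof.* The step has length $O(|\Lambda_\varepsilon(z^k)|)$. For $z^k$ near $z_\varepsilon$ it therefore stays in $U$, and Taylor's formula gives
$$
\Lambda_\varepsilon(z^{k+1})=(I-h\Gamma)\Lambda_\varepsilon(z^k)+R_k,\qquad R_k=o(|\Lambda_\varepsilon(z^k)|).
$$
With Lipschitz Hessians, $R_k=O(|\Lambda_\varepsilon(z^k)|^2)$. Since $\max_i|1-h\gamma_i|<1$, a sufficiently small residual shrinks by a fixed factor at every step. By (13), the iterates stay near $z_\varepsilon$ and converge at the stated rates. ∎

The quadratic rate is stated in [10, Theorem 3.3] for $C^2$ data, but some extra smoothness is necessary. The problem of minimizing $\frac12x_1^2+\frac25|x_1|^{5/2}$ subject to $x_2=0$ satisfies (A1)–(A3) at the origin. For $x_1>0$, its Newton step is $x_1\mapsto x_1^{3/2}/(2+3\sqrt{x_1})$, which has order $3/2$.

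## 4. An example

Consider the nonconvex problem
$$
\min\ -\tfrac12x^2-x\quad\text{s.t.}\quad x\le0 .
$$
At the KKT pair $z^*=(0,1)$ we have $H=-1$ and $B=1$. Taking $\tau=2$ and $\delta=\frac12$ gives
$$
S=\begin{pmatrix}1&1\\1&0\end{pmatrix},\qquad 
Q=\begin{pmatrix}1&1\\-1&0\end{pmatrix},\qquad 
P=\begin{pmatrix}3/2&1/2\\1/2&1\end{pmatrix}.
$$
The Euclidean form $w^\top Qw=u^2$ does not detect the multiplier error $v$. In contrast, (6) reads
$$
\langle w,Qw\rangle_P=\tfrac12u^2+\tfrac12(u+v)^2,
$$
which is positive definite.

For small $\varepsilon>0$, the equilibrium equations are $\lambda=1+x$ and $2x=-e_\varepsilon(\lambda+2x)$. Since $z_\varepsilon\to(0,1)$, we find $x_\varepsilon=-\varepsilon^4/32+o(\varepsilon^4)$. So the primal point moves as well, and the order in Remark 2.4 is attained.

## 5. Conclusion

For $C^2$ data under the Jacobian uniqueness conditions, with $\tau$ large and fixed and $\varepsilon$ small, the field $\Lambda_\varepsilon$ is strongly monotone near $z^*$ in the inner product given by $I+\delta\nabla^2L_0(z^*)$. This follows from the identity (6). One contraction estimate then gives the equilibrium and the convergence of the Euler scheme, and the same monotonicity gives exponential stability of the flow. These results are local, and we have not tried to optimize the rate $c$ or the size of $U$.
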